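# Extended Fisher Discriminant Analysis and the Exact Limit of Rotation-Invariant Classification of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Fisher discriminant analysis (FDA) is a one-parameter family of linear classifiers that continues past FDA into a nonconvex range of negative margins. We study its statistical performance for two equally likely Gaussian classes $N(\pm\mu,\Sigma)$ whose dimension is proportional to the sample size. The parameters are unknown and arbitrary, subject to bounds on $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. We first determine, instance by instance, the smallest limiting error of any rotation-invariant learning rule, linear or not. We then show that one rule without tuning parameters attains this limit uniformly: FDA applied to the scores of logarithmically many extended FDA classifiers.

Finally, suppose that the classes differ along one direction of reduced variance and that the noise is otherwise isotropic. Then a single, suitably tuned extended FDA classifier is asymptotically optimal among invariant rules, and its margin is negative exactly beyond an explicit overlap threshold. Beyond that threshold, the linear support vector machine and logistic regression with any fixed positive ridge penalty are strictly worse.

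## 1 Introduction

The unified classification model of Takeda, Mitsugi and Kanamori [14] embeds FDA in a family of robust optimization problems, some of them nonconvex. Iwata, Nakatsukasa and Takeda [4] solved every member of this family globally by an eigenvalue computation. They also made two statistical observations. The extended FDA predicted about as well as the support vector machine (SVM) in their experiments, and their probabilistic interpretation suggested that negative margins suit highly overlapping classes. Montanari, Zhong and Zhou [10] later asked whether negative margin methods can be statistically useful.

Behind both observations lies one question: how far is the extended FDA from the best classifier that can be learned from the data? We answer it for the model underlying FDA, with equally likely classes $N(\pm\mu,\Sigma)$. We assume that the dimension $n$ is proportional to the sample size $m$ and that $\|\mu\|,\|\Sigma\|,\|\Sigma^{-1}\|$ are bounded. The competitors are all learning rules that are unaffected by an orthogonal change of coordinates. They include the SVM with a linear, polynomial or radial kernel, nearest neighbors, and fully connected networks trained by gradient descent from an isotropic initialization (see [11]). Rules that exploit the coordinate system, such as sparse methods, are not included.

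The first result is an optimality theorem. We compute $\lceil\log m\rceil$ extended FDA classifiers and combine them by FDA on $\lceil\sqrt m\rceil$ held-out samples. Uniformly over the instances above,

$$\text{error of this rule}\ \le\ \text{error of any invariant rule}+o(1).$$

This holds even if the competitor is designed for the instance at hand and knows $(\mu,\Sigma)$ up to a rotation. We also give the common limit explicitly (Theorem 4.1).

The second result concerns the sign of the margin. Suppose that the classes have means $\pm\delta$ and variance $s<1$ along one unknown direction, that the noise is standard in the other directions, and that $n/m\to\gamma$. Then one extended FDA classifier attains the optimal limit, and its margin is negative if and only if

$$s+\delta^2<1-\gamma$$

(Theorem 5.1). In this range, minimizing any fixed calibrated convex loss of at most quadratic growth with a fixed ridge penalty is asymptotically no better than plain FDA, which is strictly suboptimal (Theorem 5.2).

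Discriminant analysis in proportional dimensions has a long history. The closest work is that of Serdobolskii [13], who optimized the limiting error within the class of mixtures of ridge discriminants. Our rule belongs to this class, and fitting the mixture on held-out data is Wolpert's stacking [17]. What is new is the converse: nothing outside the class does better. Dobriban and Wager [3] analyzed ridge discriminants for an isotropic random mean. Nonlinear shrinkage [6] is optimal for estimating $\Sigma$ from the sample covariance alone, where symmetry forces the estimate to share its eigenvectors. Symmetry gives no such reduction to spectral filters here, since the sample mean carries information about $\Sigma$, and the sample covariance carries information about $\mu$. Lower bounds over all classifiers are known for identity covariance [7, 9]. We are not aware of one for an unknown covariance with arbitrary alignment to the mean.

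Negative ridge parameters are known to be optimal within the ridge family for some overparametrized regression [5] and classification [16] problems. In our setting they arise with $n<m$ and are optimal among all invariant rules.

Section 2 sets up the problem. Section 3 proves the lower bound, and Section 4 gives the algorithm that attains it. Section 5 treats negative margins.

## 2 Problem Setting

The training samples $(x_i,y_i)$, $i=1,\dots,m$, are independent. The label $y_i$ is uniform on $\{+1,-1\}$, and given $y_i$, the input $x_i\in\mathbb R^n$ has law $N(y_i\mu,\Sigma)$. Thus the vectors $z_i:=y_ix_i\sim N(\mu,\Sigma)$ are independent of the labels. For $L>1$, let $\mathcal P_m(L)$ be the set of instances $(\mu,\Sigma)$ with

$$L^{-1}\le n/m\le L,\qquad L^{-1}I\preceq\Sigma\preceq LI,\qquad\|\mu\|\le L.$$

Put $\theta:=\Sigma^{-1}\mu$ and $\|w\|_B^2:=w^\top Bw$. The classifier $\mathrm{sign}(w^\top x)$ errs with probability $\Phi(-\mu^\top w/\|w\|_\Sigma)$, where $\Phi$ is the standard normal distribution function. The choice $w=\theta$ is optimal when the parameters are known.

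In Sections 2–4, $C$ denotes constants that depend only on $L$. We write "whp" for "with probability tending to one as $m\to\infty$".

### 2.1 Invariant learning rules

A *rule* $\varphi$ is a measurable, possibly randomized, map from the training samples and a new input $x$ to a label. Its error probability on an independent test sample, averaged over the training samples, is $\mathrm{err}(\varphi;\mu,\Sigma)$. The rule is *invariant* if applying the same orthogonal matrix to $x,x_1,\dots,x_m$ does not change the law of its output.

With $O$ Haar distributed on the orthogonal group, define

$$\mathrm{err}^*(\mu,\Sigma):=\inf_\varphi\ \mathbb E_O\,\mathrm{err}(\varphi;O\mu,O\Sigma O^\top),\tag{2.1}$$

where the infimum is over all rules. Every invariant rule satisfies $\mathrm{err}(\varphi;\mu,\Sigma)\ge\mathrm{err}^*(\mu,\Sigma)$.

### 2.2 Extended FDA

Let $c:=\frac1m\sum z_i$ and $A:=\frac1m\sum(z_i-c)(z_i-c)^\top$. Up to scaling, these are the inputs of [4], adapted to classes with a known midpoint. The extended FDA is

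$$\max_{\|w\|=1}\ c^\top w-\kappa\|w\|_A,\tag{2.2}$$

and we call its optimal value the *margin*. For $\lambda$ with $A+\lambda I\succ0$, put

$$w_\lambda:=(A+\lambda I)^{-1}c.$$

If $\kappa=\|w_\lambda\|_A$, then $w_\lambda/\|w_\lambda\|$ is a global solution of (2.2), and the margin is $\lambda\|w_\lambda\|$. This is the solution found in [4], where the Lagrange multiplier is $-\lambda$.

To verify this for $\lambda\ge0$, apply the Cauchy–Schwarz inequality to both terms of $c^\top w=w_\lambda^\top Aw+\lambda w_\lambda^\top w$. For $\lambda<0$, use

$$\|w_\lambda\|_A\|w\|_A\ge\|w_\lambda\|_{A+\lambda I}\|w\|_{A+\lambda I}+|\lambda|\|w_\lambda\|\|w\|\ge c^\top w+|\lambda|\|w_\lambda\|.$$

We therefore index the extended FDA by $\lambda$. The nonconvex case is $\lambda<0$, and $\lambda=0$ is FDA.

### 2.3 Limiting spectral measures

Let $\sigma_j$ be the eigenvalues of $\Sigma$, and let $\mu_j$ be the coordinates of $\mu$ in its eigenbasis. A sequence of instances in $\mathcal P_m(L)$ with $m\to\infty$ is *regular* if $n/m\to\gamma$ and, weakly,

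$$\frac1n\sum_j\delta_{\sigma_j}\to H,\qquad\sum_j\frac{\mu_j^2}{\sigma_j}\delta_{\sigma_j}\to\Xi.$$

Every sequence has a regular subsequence. Let $\Delta^2:=\lim\mu^\top\theta$ be the total mass of $\Xi$.

We use the following form of the Marchenko–Pastur law [12]. For $\mathrm{Im}\,\tau>0$, let $v=v(\tau)$ be the solution with $\mathrm{Im}\,v>0$ of

$$\tau=-\frac1v+\gamma\int\frac{\sigma}{1+\sigma v}\,dH(\sigma).\tag{2.3}$$

Then, for deterministic matrices $B$ of bounded trace norm,

$$\mathrm{tr}\,B\big[(A-\tau I)^{-1}+\tau^{-1}(I+v\Sigma)^{-1}\big]\to0\quad\text{in probability}.$$

Let $\pi_\sigma$ be the probability measure with Stieltjes transform

$$k_\sigma(\tau):=\int\frac{d\pi_\sigma(x)}{x-\tau}=-\frac1{\tau(1+\sigma v(\tau))}.\tag{2.4}$$

It is the limiting spectral measure of $A$ at an eigenvector of $\Sigma$ with eigenvalue $\sigma$, and its mean is $\sigma$.

Since $c-\mu\sim N(0,\Sigma/m)$ is independent of $A$, the spectral measures defined by $\theta^\top f(A)\theta$, $\theta^\top f(A)c$ and $c^\top f(A)c$ converge weakly in probability to

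$$\nu_{\theta\theta}=\int\sigma^{-1}\pi_\sigma\,d\Xi,\qquad\nu_{\theta c}=\int\pi_\sigma\,d\Xi,\qquad\nu_{cc}=\int\sigma\pi_\sigma\,d(\Xi+\gamma H),\tag{2.5}$$

respectively. As $\nu_{\theta c}\le L\nu_{cc}$, we can define

$$f_*:=\frac{d\nu_{\theta c}}{d\nu_{cc}},\qquad q:=\int xf_*(x)^2\,d\nu_{cc}(x).\tag{2.6}$$

The optimal limiting error will turn out to be $\Phi(-\sqrt q)$. Completing the square shows that, for continuous $f$,

$$\|\theta-f(A)c\|_A^2\ \to\ e(f):=\Delta^2-q+\int x(f-f_*)^2\,d\nu_{cc}\tag{2.7}$$

in probability.

### 2.4 Adding the test sample

Both bounds treat the test point as one more sample. Put $N:=m+1$, let $Z$ have rows $z_1^\top,\dots,z_N^\top$, and define

$$d:=Z^\top\mathbf 1/N,\qquad M:=Z^\top Z/N,\qquad S:=M-dd^\top.$$

The limits (2.5) and (2.7) also hold for $(S,d)$ in place of $(A,c)$. In particular, $\theta^\top d$ and $\theta^\top S\theta$ tend to $\Delta^2$. The standard norm bound for Gaussian matrices gives $R=R(L)$ such that $\|M\|\le R$ whp.

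**Lemma 2.1.** *Allow $(\mu,\Sigma)$ to be random. Let $v_1,\dots,v_k$ be random vectors that are jointly independent of $Z$ given $(S,d)$. If $v_i^\top Sv_j\to\Gamma_{ij}$ in probability for a constant matrix $\Gamma$, then $\big((z_N-d)^\top v_i\big)_{i\le k}$ converges in law to $N(0,\Gamma)$.*

*Proof.* If $Q$ is orthogonal and $Q\mathbf 1=\mathbf 1$, then $QZ$ has the same law and the same $(S,d)$ as $Z$. Taking $Q$ uniformly at random, we may replace $z_N-d$ by $\sqrt{1-1/N}\,(Z-\mathbf 1d^\top)^\top u$, where $u$ is an independent uniform unit vector in $\mathbf 1^\perp$. The vectors $(Z-\mathbf 1d^\top)v_i/\sqrt N$ lie in $\mathbf 1^\perp$ and have Gram matrix $(v_i^\top Sv_j)$. Projections of $\sqrt N u$ onto a subspace of fixed dimension are asymptotically standard normal. □

## 3 A Lower Bound for All Invariant Rules

**Theorem 3.1.** *Along every regular sequence, $\liminf\mathrm{err}^*(\mu,\Sigma)\ge\Phi(-\sqrt q)$.*

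If $\Delta=0$, even the classifier that knows the parameters has error tending to $1/2$. We therefore assume $\Delta>0$.

The plan is to cut the spectrum of $M$ into narrow bands. We show that $\Sigma^{-1}$ is nearly scalar on most bands. It follows that the only component of $\theta$ in a band that the data can detect is the one parallel to the component of $d$.

### 3.1 The posterior distribution

Throughout this section the instance is rotated by a Haar matrix $O$, as in (2.1), and $\theta$ and $P:=\Sigma^{-1}$ denote the rotated quantities. The limits of Section 2 are unaffected. Given $Z$, the density of $O$ with respect to Haar measure is proportional to $e^{NF(O)}$, where

$$F(O):=\theta^\top d-\tfrac12\mathrm{tr}(PM).$$

This density depends on $Z$ only through $(S,d)$.

Fix $Z$ and an orthogonal matrix $T$. Replacing $O$ by $TO$ replaces $(\theta,P)$ by $(T\theta,TPT^\top)$ and preserves Haar measure. Hence $\mathbb E[e^{N(F(TO)-F(O))}\mid Z]=1$, and Markov's inequality gives

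$$\Pr\{F(TO)-F(O)>t\mid Z\}\le e^{-Nt}.\tag{3.1}$$

We apply (3.1) to reflections between bands and to small rotations within a band.

### 3.2 The precision matrix is nearly scalar on most bands

Let $0<\eta<1$. Cover $[0,R]$ by consecutive disjoint intervals $I_1,\dots,I_J$ of length $\eta$, with $J\le R/\eta+2$. We call them *bands*. Let $x_j$ be the midpoint of $I_j$, let $\Pi_j$ be the corresponding spectral projector of $M$, and let $E_j$ be its range, of dimension $n_j$.

Let $\omega_j$ be the difference between the largest and smallest eigenvalues of the compression of $P$ to $E_j$, with $\omega_j=0$ if $n_j=0$. The trivial bound on $\sum_j\omega_j$ is $C/\eta$.

**Lemma 3.1.** *Given any $Z$ with $\|M\|\le R$, with conditional probability at least $1-J^2e^{-N\eta}$ we have*

$$\sum_j\omega_j\le C\eta^{-1/2}.$$

*Proof.* Take $i<j$ and unit vectors $u\in E_i$, $v\in E_j$. Put $b:=u-v$. The reflection $T:=I-bb^\top$ exchanges $u$ and $v$. For $M_0:=\sum_lx_l\Pi_l$ we have

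$$TM_0T-M_0=(x_j-x_i)(uu^\top-vv^\top).$$

Since $\|M-M_0\|\le\eta/2$, the matrix $T(M-M_0)T-(M-M_0)$ has norm at most $\eta$. Its rank is at most two. Therefore

$$(x_j-x_i)(v^\top Pv-u^\top Pu)\le2\big(F(TO)-F(O)\big)+2|\theta^\top b||d^\top b|+2L\eta.\tag{3.2}$$

For each nonzero $E_j$, choose a $\frac12$-net of its unit sphere with at most $5^{n_j}$ points. Let $a_j^-$ and $a_j^+$ be the minimum and maximum of $v^\top Pv$ on this net. At a unit vector within $\frac12$ of an extreme eigenvector, the Rayleigh quotient is within $\omega_j/4$ of the extreme eigenvalue. Hence $a_j^+-a_j^-\ge\omega_j/2$.

Apply (3.1) with $t=\eta+2(n_i+n_j)/N$ to every pair of net points from distinct bands. Since $5<e^2$, the total failure probability is at most $J^2e^{-N\eta}$. Put

$$\beta_j:=\eta+n_j/N+\|\Pi_j\theta\|^2+\|\Pi_jd\|^2,$$

so that $\sum_j\beta_j\le C$. Outside the failure event, (3.2) yields

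$$a_j^+-a_i^-\le\frac{C(\beta_i+\beta_j)}{(j-i)\eta}\qquad(i<j).\tag{3.3}$$

Let $k:=\lceil\eta^{-1/2}\rceil$, and list the indices with $n_j>0$ in one residue class modulo $k$ as $j_1<\dots<j_p$. By (3.3),

$$\sum_{l\le p}(a_{j_l}^+-a_{j_l}^-)=a_{j_1}^+-a_{j_p}^-+\sum_{l<p}(a_{j_{l+1}}^+-a_{j_l}^-)\le L+\frac C{k\eta}\sum_{l\le p}\beta_{j_l}.$$

Summing over the $k$ classes gives $\sum_j\omega_j\le2kL+C/(k\eta)\le C\eta^{-1/2}$. □

**Lemma 3.2.** *Fix $Z$ with $\|M\|\le R$ and a unit vector $u\in E_j$ orthogonal to $d$. With conditional probability at least $1-2e^{-\sqrt N}$,*

$$\|\Pi_jd\|\,|u^\top\theta|\le\eta\omega_j/2+CN^{-1/4}.$$

*Proof.* We may assume $\Pi_jd\ne0$. Put $v:=\Pi_jd/\|\Pi_jd\|$ and $T_t:=\exp\big(t(uv^\top-vu^\top)\big)$. The derivative of $F(T_tO)$ at $t=0$ is

$$D=-\|\Pi_jd\|\,u^\top\theta-v^\top(PM-MP)u.$$

The generator has rank two, so the second derivative is bounded in absolute value by $C$. Apply (3.1) to the two rotations with angles $\pm N^{-1/4}$, with threshold $N^{-1/2}$. This gives $|D|\le CN^{-1/4}$ with the stated probability.

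Since $E_j$ is invariant under $M$, we may replace $P$ and $M$ in the commutator by their compressions to $E_j$. After subtracting multiples of the identity, these have norms at most $\omega_j/2$ and $\eta/2$. Thus $|v^\top(PM-MP)u|\le\eta\omega_j/2$. □

### 3.3 A spectral filter captures all that is detectable

Lemma 3.2 is weak on bands where $d$ is small. The next lemma shows that such bands are negligible.

**Lemma 3.3.** *Let $\Pi$ be the spectral projector of $M$ for a fixed Borel set, and let $\epsilon>0$. If $\|\Pi d\|\le\epsilon$ whp, then $\|\Pi M\theta\|\le C\epsilon$ whp.*

*Proof.* Condition on $O$ and put $t:=Z\theta$. Gaussian regression gives $Z=t\mu^\top/(\mu^\top\theta)+Z_0$, where $Z_0$ is independent of $t$ and has i.i.d. centered Gaussian rows.

The orthogonal matrix $Q:=2tt^\top/\|t\|^2-I$ fixes $t$. Hence $QZ$ has the same law and the same $M$ as $Z$. Its mean vector $d':=Z^\top Q\mathbf 1/N$ therefore also satisfies $\|\Pi d'\|\le\epsilon$ whp. Now

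$$d+d'=2\,\frac{t^\top\mathbf 1}{\|t\|^2}\,M\theta,$$

and $t^\top\mathbf 1/\|t\|^2\to1/(1+\Delta^2)$ by the law of large numbers. □

**Proposition 3.2.** *For each $\eta\in(0,1)$ there is a deterministic step function $f_\eta$ such that the residual $\zeta:=\theta-f_\eta(M)d$ has the following properties.*

*(i) We have $\|\zeta\|\le C$ whp, and $\|\zeta\|_S^2$ converges in probability to a constant $e_\eta\ge\Delta^2-q$.*

*(ii) If $w$ is a random vector with $\|w\|\le1$ that is independent of $O$ given $Z$, then $|w^\top M^{1/2}\zeta|\le C\eta^{1/16}$ whp.*

*Proof.* Expanding $M=S+dd^\top$ expresses $\theta^\top M^k\theta$, $\theta^\top M^kd$ and $d^\top M^kd$ as polynomials in the corresponding quantities for $S$. Hence the three spectral measures of $M$ converge weakly in probability to deterministic measures $\tilde\nu_{\theta\theta},\tilde\nu_{\theta d},\tilde\nu_{dd}$ on $[0,R]$. Position the bands so that no endpoint is an atom of these measures.

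Call $I_j$ *heavy* if $\tilde\nu_{dd}(I_j)>\eta^{5/4}$, and *light* otherwise. Let $f_\eta$ equal $\tilde\nu_{\theta d}(I_j)/\tilde\nu_{dd}(I_j)$ on each heavy band and zero elsewhere.

(i) Up to a vector that tends to zero in probability, $f_\eta(M)d$ is the orthogonal projection of $\theta$ onto the span of the vectors $\Pi_jd$ with $I_j$ heavy. This bounds $\|\zeta\|$. The quantity $\|\zeta\|_S^2=\|\zeta\|_M^2-(d^\top\zeta)^2$ converges because the spectral measures do.

Choose a polynomial $p$ within $\epsilon$ of $f_\eta$ in $L^2(\tilde\nu_{dd})$. Expanding $M$ again gives a deterministic polynomial $\tilde p$ with $\|p(M)d-\tilde p(S)d\|\to0$ in probability. By (2.7),

$$\sqrt{e_\eta}\ge\sqrt{e(\tilde p)}-\sqrt R\,\epsilon\ge\sqrt{\Delta^2-q}-\sqrt R\,\epsilon.$$

Let $\epsilon\to0$.

(ii) Let $\Pi$ be the sum of the projectors of the light bands. Then $\|\Pi d\|^2\le C\eta^{1/4}$ whp. By Lemma 3.3, whp

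$$\|\Pi M^{1/2}\zeta\|^2=\theta^\top\Pi M\theta\le C\eta^{1/8}.$$

So the light bands contribute at most $C\eta^{1/16}$ to $|w^\top M^{1/2}\zeta|$.

On a heavy band, write $\Pi_jM^{1/2}w=a_jv_j+b_ju_j$. Here $v_j:=\Pi_jd/\|\Pi_jd\|$, and $u_j\in E_j$ is a unit vector orthogonal to $v_j$, omitted if $n_j=1$. We have $\sum_j(a_j^2+b_j^2)\le R$ whp. The definition of $f_\eta$ gives $v_j^\top\zeta\to0$ in probability and $u_j^\top\zeta=u_j^\top\theta$.

Conditioning on $w$ does not change the posterior, so Lemma 3.2 applies to each $u_j$. Combining it with Lemma 3.1 and $\omega_j\le L$, we obtain whp

$$\sum_{j\text{ heavy}}(u_j^\top\theta)^2\le\eta^{-5/4}\sum_j\eta^2\omega_j^2+o(1)\le C\eta^{1/4}.$$

By the Cauchy–Schwarz inequality, the heavy bands contribute at most $C\eta^{1/8}$. □

### 3.4 From estimation to classification

*Proof of Theorem 3.1.* Let $p(z_1,\dots,z_N)$ be the density of $Z$, averaged over $O$. If the test label is $\pm1$, then $(z_1,\dots,z_m,x)$ has density $p(z_1,\dots,z_m,\pm x)$. The training labels carry no further information. The $N(\mu,\Sigma)$ density at $-x$ is $e^{-2\theta^\top x}$ times its value at $x$. The optimal test between the two labels therefore has error

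$$\mathrm{err}^*=\tfrac12\,\mathbb E\min\big\{1,\ \mathbb E[e^{-2\theta^\top z_N}\mid Z]\big\}.\tag{3.4}$$

We evaluate the inner expectation with two independent copies, as in [2]. Draw $\theta_1,\theta_2$ independently from the posterior, and put $\hat\theta:=f_\eta(M)d$ and $\zeta_i:=\theta_i-\hat\theta$. Each pair $(\theta_i,Z)$ has the law of $(\theta,Z)$.

Since $dd^\top\preceq M$, we can write $d=M^{1/2}w$ with $\|w\|\le1$. Apply Proposition 3.2(ii) to this $w$, and to the normalizations of $M^{1/2}\hat\theta$ and $M^{1/2}\zeta_2$. It shows that

$$d^\top\zeta_i,\qquad\hat\theta^\top M\zeta_i,\qquad\zeta_2^\top M\zeta_1$$

are all at most $C\eta^{1/16}$ in absolute value whp.

Choose a sequence $\eta\to0$ along which $e_\eta$ converges to some $e'\ge\Delta^2-q$. Let $\eta$ run through this sequence sufficiently slowly as $N\to\infty$. Then, in probability,

$$d^\top\zeta_i\to0,\qquad\hat\theta^\top S\zeta_i\to0,\qquad\zeta_1^\top S\zeta_2\to0,\qquad\zeta_i^\top S\zeta_i\to e'.$$

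It follows that $d^\top\hat\theta\to\Delta^2$ and $\hat\theta^\top S\hat\theta\to q':=\Delta^2-e'$, with $0\le q'\le q$. By Lemma 2.1,

$$(X_0,X_1,X_2):=(\hat\theta^\top z_N,\ \zeta_1^\top z_N,\ \zeta_2^\top z_N)\ \to\ (\Delta^2+\sqrt{q'}g_0,\ \sqrt{e'}g_1,\ \sqrt{e'}g_2)$$

in law, where the $g_i$ are independent standard normal variables.

For $B>0$, let $\Psi(a,b):=\min\{B,e^{-2a-2b}\}$ and $\bar\Psi(a):=\mathbb E\Psi(a,\sqrt{e'}g_1)$. Both functions are bounded and continuous, so

$$\mathbb E\big(\mathbb E[\Psi(X_0,X_1)\mid Z]-\bar\Psi(X_0)\big)^2=\mathbb E\prod_{i=1,2}\big(\Psi(X_0,X_i)-\bar\Psi(X_0)\big)\to0.$$

The inner expectation in (3.4) is at least $\mathbb E[\Psi(X_0,X_1)\mid Z]$. Letting $N\to\infty$ and then $B\to\infty$, we get

$$\liminf\mathrm{err}^*\ge\tfrac12\,\mathbb E\min\{1,e^{-2q'-2\sqrt{q'}g_0}\}=\Phi(-\sqrt{q'})\ge\Phi(-\sqrt q).\qquad\square$$

## 4 Attaining the Bound via Extended FDA

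### 4.1 From training scores to test scores

Formula (2.7) measures distance in the sample norm, whereas the test error depends on the norm $\|\cdot\|_\Sigma$. A leave-one-out calculation connects the two. Call a constant $\lambda$ *admissible* if $A+\lambda I\succeq\epsilon I$ whp for some $\epsilon>0$. Every $\lambda>0$ is admissible.

**Lemma 4.1.** *Along a regular sequence, let $f(x)=\sum_{j\le k}\alpha_j/(x+\lambda_j)$ be fixed, with every $\lambda_j$ admissible. There are scalars $a_j\ge0$, determined by the instance and the training samples, such that $w:=\sum_j\alpha_jw_{\lambda_j}/(1+a_j)$ satisfies*

$$\|\theta-w\|_\Sigma^2\le e(f)+o_P(1).$$

*Proof.* Put $y:=z_N-c$. Then

$$d=c+\frac yN,\qquad z_N-d=\frac mNy,\qquad S=\frac mNA+\frac m{N^2}yy^\top.$$

Let $B_j:=(\frac mNA+\lambda_jI)^{-1}$, which is positive definite and bounded whp, and put $a_j:=\mathrm{tr}(\Sigma B_j)/N$ on that event. Since $z_N$ is independent of $(A,c)$,

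$$y^\top B_jy/N=a_j+o_P(1),\qquad y^\top B_jc=y^\top w_{\lambda_j}+o_P(1)=O_P(1).$$

The Sherman–Morrison formula gives

$$(z_N-d)^\top(S+\lambda_jI)^{-1}d=\frac mN\cdot\frac{y^\top B_jc+y^\top B_jy/N}{1+my^\top B_jy/N^2}=\frac{y^\top w_{\lambda_j}+a_j}{1+a_j}+o_P(1).$$

Consequently,

$$(z_N-d)^\top(\theta-f(S)d)=Y+o_P(1),\qquad Y:=z_N^\top(\theta-w)+b,$$

where $b$ does not depend on $z_N$. By Lemma 2.1 and (2.7), $Y$ converges in law to $N(0,e(f))$.

Given the training samples, $Y$ is Gaussian with variance $\|\theta-w\|_\Sigma^2$. Suppose that, along a subsequence, this variance exceeds $e(f)+\epsilon$ with probability at least $\epsilon$. Then

$$\Pr\{|Y|>t\}\ge2\epsilon\,\Phi\big(-t/\sqrt{e(f)+\epsilon}\big)$$

for every $t>0$. For large $t$ this contradicts the limiting law. □

### 4.2 The algorithm and its cost

**Algorithm 4.1** Stacked extended FDA.

1. Set aside $h:=\lceil\sqrt m\rceil$ samples. Compute $(A,c)$ from the others and $(A',c')$ from these.
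2. With $K:=\lceil\log m\rceil$, compute $w_j=(A+jI)^{-1}c$ for $j=1,\dots,K$. Let $W$ be their span.
3. Find $\hat w\in W$ maximizing $c'^\top w/\|w\|_{A'}$, and return $\mathrm{sign}(\hat w^\top x)$.

One eigendecomposition of $A$ serves all of Step 2, and Step 3 is FDA in dimension at most $K$. The total is $O(mn^2+n^3)$ arithmetic operations, the same order as forming and solving one extended FDA problem. The rule is invariant and does not depend on $L$. We denote it by $\hat\varphi$.

**Theorem 4.1.** *Along every regular sequence, both $\mathrm{err}(\hat\varphi;\mu,\Sigma)$ and $\mathrm{err}^*(\mu,\Sigma)$ converge to $\Phi(-\sqrt q)$, with $q$ given by (2.3)–(2.6). Moreover, for every $L>1$,*

$$\lim_{m\to\infty}\ \sup_{(\mu,\Sigma)\in\mathcal P_m(L)}\Big[\mathrm{err}(\hat\varphi;\mu,\Sigma)-\inf_{\varphi\text{ invariant}}\mathrm{err}(\varphi;\mu,\Sigma)\Big]=0.$$

*Proof.* The functions $1/(x+j)$, $j\ge1$, span a dense subspace of $C[0,R]$. Indeed, if a signed measure annihilates them, its Stieltjes transform is analytic at infinity and has zeros accumulating there, so the measure is zero. Given $\epsilon>0$, some finite combination $f$ of these functions therefore has $e(f)\le\Delta^2-q+\epsilon$.

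Since $n/(m-h)\to\gamma$, Lemma 4.1 applies to the $m-h$ samples used in Step 2. The vector it provides lies in $W$ for large $m$. Let $\theta_W$ be the $\Sigma$-orthogonal projection of $\theta$ onto $W$. As $\epsilon$ is arbitrary,

$$\|\theta_W\|_\Sigma^2=\|\theta\|_\Sigma^2-\|\theta-\theta_W\|_\Sigma^2\ge q-o_P(1).$$

Condition on $W$ and take a $\Sigma$-orthonormal basis of it. The held-out score vectors in this basis are i.i.d. $N(\xi,I)$, where $\|\xi\|=\|\theta_W\|_\Sigma$. Because $K/h\to0$, their sample mean is $\xi+o_P(1)$ in norm, and their sample covariance is $I+o_P(1)$ in operator norm. The FDA coefficient vector is thus $\hat\xi=\xi+o_P(1)$, and

$$\frac{\mu^\top\hat w}{\|\hat w\|_\Sigma}=\frac{\xi^\top\hat\xi}{\|\hat\xi\|}\ge\|\xi\|-2\|\hat\xi-\xi\|\ge\sqrt q-o_P(1).$$

Hence $\limsup\mathrm{err}(\hat\varphi)\le\Phi(-\sqrt q)$. Since $\mathrm{err}(\hat\varphi)\ge\mathrm{err}^*$, Theorem 3.1 proves the first claim.

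The bracket in the second claim lies between $0$ and $\mathrm{err}(\hat\varphi)-\mathrm{err}^*$. If it stayed bounded away from zero along some sequence of instances, a regular subsequence would contradict the first claim. □

## 5 When Negative Margins Help

Algorithm 4.1 combines convex solutions with coefficients of either sign, so it can imitate a negative margin. We now ask when a single classifier suffices. Consider

$$\mu=\delta u,\qquad\Sigma=I+(s-1)uu^\top,\qquad n/m\to\gamma\in(0,\infty),\tag{5.1}$$

where $u$ is an unknown unit vector, and $\delta>0$ and $0<s<1$ are fixed. Here $\Delta^2=\delta^2/s$, and small $\delta$ means heavy overlap.

### 5.1 One extended FDA classifier is optimal

**Theorem 5.1.** *In the model (5.1), put*

$$\lambda_*:=\frac{s\,(s+\delta^2+\gamma-1)}{1-s},$$

*and let $\rho_*$ be the unique solution in $(0,1)$ of*

$$\gamma=(1-\rho)\Big((1-s)^2+\frac{s^2\Delta^2}{\rho}\Big).\tag{5.2}$$

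*Then $\lambda_*$ is admissible. The error of $w_{\lambda_*}$ and the optimal error $\mathrm{err}^*$ both converge to $\Phi(-\Delta\sqrt{\rho_*})$. The margin of $w_{\lambda_*}$ is negative if and only if $s+\delta^2<1-\gamma$.*

*Proof.* The right-hand side of (5.2) decreases strictly from $\infty$ to $0$ on $(0,1]$, so $\rho_*$ is well defined.

Admissibility needs proof only if $\lambda_*\le0$, in which case $\gamma<1$. Put $x_s:=s-\gamma s/(1-s)$. By [1], the smallest eigenvalue of $A$ converges to $x_s$ if $s<1-\sqrt\gamma$, and to $(1-\sqrt\gamma)^2$ otherwise. We have

$$x_s=1+\gamma-(1-s)-\frac\gamma{1-s}\le(1-\sqrt\gamma)^2,\qquad x_s+\lambda_*=\frac{s\delta^2}{1-s}>0.$$

So $\lambda_*$ is admissible. By Section 2.2, the margin has the sign of $\lambda_*$.

In this model $H$ is concentrated at $1$ and $\Xi$ at $s$, so $\nu_{\theta c}=\Delta^2\pi_s$ and $\nu_{cc}=\delta^2\pi_s+\gamma\pi_1$. Equation (2.3) reads $\tau v=-1+\gamma v/(1+v)$. With (2.4), it gives

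$$s\gamma k_1=(1-s)(1+\tau k_s)+s(s+\gamma-1)k_s.$$

Since $1+\tau k_s$ is the Stieltjes transform of $x\,d\pi_s(x)$, we obtain

$$\nu_{cc}=\delta^2\pi_s+\gamma\pi_1=\frac{1-s}s(x+\lambda_*)\pi_s,\qquad f_*(x)=\frac{\delta^2}{(1-s)(x+\lambda_*)}.\tag{5.3}$$

In particular, $q>0$. By Lemma 4.1, a positive multiple $w$ of $w_{\lambda_*}$ satisfies $\|\theta-w\|_\Sigma^2\le\Delta^2-q+o_P(1)$. Equivalently, $2\mu^\top w\ge q+\|w\|_\Sigma^2-o_P(1)$. The arithmetic–geometric mean inequality gives $\mu^\top w/\|w\|_\Sigma\ge\sqrt q-o_P(1)$. The rule $w_{\lambda_*}$ is invariant, so by Theorem 3.1 both errors converge to $\Phi(-\sqrt q)$.

It remains to compute $\rho:=q/\Delta^2$. From $q=\int xf_*\,d\nu_{\theta c}$ we have

$$\delta^2\int\frac x{x+\lambda_*}\,d\pi_s=(1-s)\rho.$$

Integrating $x/(x+\lambda_*)$ against the first identity in (5.3), and using that $\pi_s$ has mean $s$, yields

$$p:=\gamma\int\frac x{x+\lambda_*}\,d\pi_1=(1-s)(1-\rho).$$

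Put $p':=\gamma\int(x+\lambda_*)^{-1}d\pi_1$, so that $p+\lambda_*p'=\gamma$. Equations (2.3) and (2.4), with $\tau\to-\lambda_*$, give $p=p'(1-p)$. Eliminating $p'$ leaves $(\gamma-p)(1-p)=\lambda_*p$. Substituting the values of $p$ and $\lambda_*$ gives (5.2). □

### 5.2 Convex models fall short

Let $\ell:\mathbb R\to[0,\infty)$ be convex with $\ell(t)=O(1+t^2)$. Assume that $\ell$ is *calibrated*, meaning that it is differentiable at $0$ with $\ell'(0)<0$. For fixed $\lambda>0$, consider

$$\min_w\ \frac1m\sum_{i=1}^m\ell(z_i^\top w)+\frac\lambda2\|w\|^2.\tag{5.4}$$

This covers the linear SVM and logistic regression. The loss $\ell(t)=(1-t)^2/2$ gives a positive multiple of the convex extended FDA solution $w_\lambda$.

**Theorem 5.2.** *In the model (5.1), suppose that $s+\delta^2<1-\gamma$. For every such $\ell$ and $\lambda$, the limiting error of the solution of (5.4) is at least $\Phi(-\Delta\sqrt{\rho_0})$, where*

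$$\rho_0:=\frac{(1-\gamma)\Delta^2}{\Delta^2+\gamma}<\rho_*.$$

The value $\Phi(-\Delta\sqrt{\rho_0})$ is the classical limiting error of plain FDA (see [13]). That the square loss is the best convex loss for Gaussian classes was observed by Mai and Liao [8]. We prove the form needed here.

*Proof.* We first reduce (5.4) to a scalar problem. Take $u$ as the first coordinate vector. Write $w=(a,v)$, and write the data matrix as $[\,t\ \ G\,]$, where $t_i\sim N(\delta,s)$ and $G$ is an independent standard Gaussian matrix. Put

$$\mathcal L(y):=\frac1m\sum_i\ell(y_i),\qquad\Lambda_m(a,r):=\min_{\|v\|\le r}\mathcal L(at+Gv).$$

The subgradients of $\ell$ grow at most linearly. So on sets where $\|y\|/\sqrt m$ is bounded, $\mathcal L$ is Lipschitz in this norm, and

$$\mathcal L(y)=\max_p\frac1m\Big(p^\top y-\sum_i\ell^*(p_i)\Big),$$

where $\ell^*$ is the convex conjugate and $p$ ranges over a ball of radius $O(\sqrt m)$. When computing the limit of $\Lambda_m$, we may assume that $\ell^*$ is finite and continuous: adding $\epsilon$ times the square function to $\ell$ ensures this and changes the values by $O(\epsilon)$.

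We use the convex Gaussian min-max theorem [15]. It concerns min-max problems over compact convex sets whose objective is $p^\top Gv$ plus a continuous convex-concave term. Replace $p^\top Gv$ by $\|v\|g^\top p+\|p\|g'^\top v$, where $g,g'$ are independent standard Gaussian vectors. If the modified value converges in probability to a constant, then so does the original value, with the same limit.

In the modified problem, the best $v$ of norm $r'$ is $-r'g'/\|g'\|$. By the minimax theorem, the modified value is

$$\min_{0\le r'\le r}\ \min_{\|e\|\le r'\|g'\|}\mathcal L(at+r'g+e).$$

By Jensen's inequality, the inner minimum is the infimum of $\int\ell$ over the quadratic Wasserstein ball of radius $r'\|g'\|/\sqrt m$ around the empirical law of $at_i+r'g_i$. The center and radius of this ball converge, uniformly in $r'$. Hence, in probability,

$$\Lambda_m(a,r)\to\min_{0\le r'\le r}\ \min_{\|e\|_{L^2}\le\sqrt\gamma r'}\mathbb E\,\ell(at_0+r'g_0+e),$$

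where $t_0\sim N(\delta,s)$ and $g_0\sim N(0,1)$ are independent.

The functions $\Lambda_m$ are jointly convex, and whp they are uniformly Lipschitz on bounded sets. The solution $(\hat a,\hat v)$ of (5.4) has squared norm at most $2\ell(0)/\lambda$, and $(\hat a,\|\hat v\|)$ minimizes $\Lambda_m(a,r)+\lambda(a^2+r^2)/2$. By strong convexity, $(\hat a,\|\hat v\|)$ converges in probability to $(a,r)$, where $(a,r,e)$ solves

$$\min\ \mathbb E\,\ell(at_0+rg_0+e)+\frac\lambda2(a^2+r^2)\quad\text{sub. to}\quad\|e\|_{L^2}\le\sqrt\gamma\,r.\tag{5.5}$$

Since $\delta\ell'(0)<0$, we have $(a,r)\ne(0,0)$.

We now examine the KKT conditions of (5.5). Put $Y:=at_0+rg_0$. There is $\psi\in L^2$ with $-\psi\in\partial\ell(Y+e)$ almost surely such that the linear functional

$$(a',r',e')\mapsto\lambda(aa'+rr')-\mathbb E[\psi\,(a't_0+r'g_0+e')]$$

is nonnegative on the feasible cone and vanishes at $(a,r,e)$. In particular, $\psi\ne0$ and

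$$\lambda a=\mathbb E[t_0\psi],\qquad\lambda r\ge\mathbb E[g_0\psi]+\sqrt\gamma\,\|\psi\|_{L^2}.\tag{5.6}$$

If $r>0$, complementarity gives $e=\chi\psi$ with $\chi>0$, so $\psi=(\mathrm{prox}_{\chi\ell}(Y)-Y)/\chi$. If $r=0$, then $\psi=-\ell'(Y)$ almost surely. In both cases $\psi$ is a nonincreasing function of $Y$.

Put $b_0:=\mathbb E\psi$ and $b:=-\mathrm{Cov}(\psi,Y)/\mathrm{Var}(Y)\ge0$. Gaussian regression and Bessel's inequality give

$$\mathbb E[t_0\psi]=\delta b_0-sab,\qquad\mathbb E[g_0\psi]=-rb,\qquad\|\psi\|_{L^2}^2\ge b_0^2+(sa^2+r^2)b^2.$$

Inserting these in (5.6) and eliminating $b_0$, we find

$$\big(\lambda^2+2\lambda b+(1-\gamma)b^2\big)r^2\ge\frac{\gamma a^2}{\delta^2}\big(\lambda^2+2s\lambda b+s(s+\delta^2)b^2\big).$$

The coefficients in the right-hand bracket are $1$, $s$ and $s(s+\delta^2)/(1-\gamma)$ times those in the left-hand bracket. By hypothesis, the last ratio is the smallest. Therefore

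$$r^2\ge\frac{\gamma s(s+\delta^2)}{\delta^2(1-\gamma)}\,a^2,\qquad\text{which gives}\qquad\frac{\delta^2a^2}{sa^2+r^2}\le\rho_0\Delta^2.$$

The limiting error is $\Phi\big(-\delta a/\sqrt{sa^2+r^2}\big)$, so this proves the bound.

To compare $\rho_0$ with $\rho_*$, note that $\gamma=(1-\rho_0)\Delta^2/(\Delta^2+\rho_0)$. Also,

$$(1-s)^2+\frac{s^2\Delta^2}{\rho_0}\ge\frac{\Delta^2}{\Delta^2+\rho_0},$$

with equality only if $s=\rho_0/(\Delta^2+\rho_0)=(1-\gamma)/(1+\Delta^2)$, that is, only if $s+\delta^2=1-\gamma$. So the right-hand side of (5.2) exceeds $\gamma$ at $\rho_0$, and $\rho_*>\rho_0$. □

The gap is especially pronounced under heavy overlap. Fix $\gamma<1$ and $s<1-\sqrt\gamma$, and let $\delta\to0$ in the limiting formulas. Then $\rho_0\le\Delta^2/\gamma\to0$, whereas (5.2) gives $\rho_*\ge1-\gamma/(1-s)^2>0$. The models (5.4) retain a vanishing fraction of the available squared separation $\Delta^2$, while the nonconvex extended FDA retains a constant fraction.

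For a concrete case, take $s=\gamma=\delta=1/4$, so that $\lambda_*=-7/48$. The limiting error is about 35.2% for the nonconvex extended FDA, against a lower bound of about 38.0% for (5.4). With known parameters it is about 30.9%.
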